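# The Competitive Ratio of Online En-route Caching with Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In en-route caching, a node may store only data that passes through it. Gharaibeh, Khreishah, Khalil and Wu gave logarithmic competitive bounds for the traffic savings of uncoded en-route caching and left network coding open. We let both the online and the offline algorithm mix contents by arbitrary codes, with requests served one at a time. The worst-case ratio then grows at least linearly in the number $n$ of caches.

An algorithm that must guarantee its savings in advance has ratio $\Omega(n)$, even on a two-level tree with one source. For equal caches or a single source, an uncoded algorithm matches this bound, provided contents are small, up to factors logarithmic in the lifetimes and the demand range. With free replacement, the optimal ratio for equal caches on two-slot inputs lies between $(n-3)/6$ and $n$. In contrast, if each content initially reaches every node that has demand for it, coding across contents improves savings by a factor of at most $s+1$, where $s$ is the number of sources. This factor is tight to within an additive 1.

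## I. Introduction

En-route caching keeps copies of a content on the routes along which it has been delivered. It needs no change to routing and no prefetching. Gharaibeh et al. [1] studied it as an online problem in which nodes receive demand forecasts and guarantee to keep what they accept. They proved a logarithmic lower bound on the competitive ratio. Their Cost-Reward Caching (CRC) algorithm, which uses exponential prices as in [2], matches it under restrictions on the caching paths. They closed by asking about network coding in their setting.

Later work has sharpened the uncoded theory. Ekbatani et al. [3] determined the leading logarithmic term for non-preemptive assignment of reusable capacity. If replacement is allowed and contents share one size and one active period, uncoded caching is submodular maximization over a matroid with preemption, which admits ratio 4 [4]. Placement algorithms with constant-factor guarantees are known for networks of caches [5], [6]. None of these works mixes different contents in a cache.

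Coded caching [7] and its online version [8] obtain large gains by serving simultaneous requests with one multicast message. The savings in [1] count every request separately, so that gain is unavailable. For one cache and independent contents, storing the most popular contents is then optimal [9]. One might therefore expect the logarithmic bounds to survive coding.

They do not. A cache that has seen other contents holds side information in the sense of index coding [10], and an offline algorithm can use it to make one upstream cache do the work of $\Omega(n)$ caches. We show that no online algorithm can capture more than a constant factor of this gain in the worst case. Our lower bounds cover randomized, centralized algorithms that use nonlinear codes and have exact forecasts.

The contributions are the following.

**(1)** Every algorithm with service guarantees has ratio at least $(n-2)/4$ on a two-level tree with one source and equal caches (Theorem 1).

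**(2)** We bound the gain from arbitrary codes in every network (Theorem 2). For small contents, and equal caches or one source, it follows that CRC is optimal among all coded algorithms with guarantees, up to factors logarithmic in the lifetimes and the demand range (Corollary 1).

**(3)** If each content initially reaches all nodes with demand for it, the gain is at most $s+1$ for $s$ sources and can approach $s$. For such two-slot inputs with one source and small contents, the logarithmic ratio of [1] survives coding (Corollary 2).

**(4)** Replacement does not remove the linear barrier. For equal caches and two-slot inputs, the optimal ratio is $\Theta(n)$ (Theorem 3). This lower bound uses $\Theta(n^2)$ sources. With one source we prove $\Omega(\sqrt n)$.

Two earlier ideas enter the lower bounds. One is the acyclic-set bound for index coding [10]. The other is the adversary that offers two indistinguishable options per phase, familiar from online independent set and hypergraph matching [11], [12]. Replacement defeats that adversary, so Theorem 3 needs a different one. I know of no earlier competitive analysis of en-route caching against an optimum that codes across contents.

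Section II gives the model and Section III the algorithm. Section IV analyzes algorithms with guarantees, Section V treats replacement, and Section VI concludes.

## II. Settings and Definitions

### A. Settings

The network is a graph with link lengths $\ell_e\ge0$. It has $n$ caches, and cache $i$ holds $D_i>0$ bits. It also has $s$ sources and possibly other non-caching nodes. The routes toward each source form a fixed tree.

Content $\beta_j$ has a source $S_j$ and consists of a uniformly random string $X_j$ of $r_j$ bits. These strings are independent of each other, of the input, and of the algorithm's coins. We write $b_i(j)$ for the length of the route from $i$ to $S_j$. Logarithms are to base 2.

**(1) Passes.** Time is slotted. The input is a finite sequence of *passes*, and a slot may contain many. In a pass of $\beta_j$, some caches request it together and it travels down their routes. Every cache on these routes *sees* it. Let $A_j(\tau)$ be the set of caches that have seen $\beta_j$ before slot $\tau$.

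**(2) Forecasts.** The first pass of $\beta_j$ reveals $S_j$, $r_j$ and a last slot $e_j$. For each cache $v$, it also reveals the expected number $W_v(j)$ of requests per slot from the clients of $v$. The content is *active* from the next slot through slot $e_j$, for at most $T$ slots.

**(3) States.** The state $Z_i$ of cache $i$ is a string of $D_i$ bits. When $i$ sees $\beta_j$, it may replace $Z_i$ by any function of $Z_i$ and $X_j$. The choice of function may depend on the coins and on the input so far, anywhere in the network. No other content data enters the state. This is the en-route rule.

**(4) Delivery.** Each request is served separately along its route. Starting at the source, every node sends downstream a possibly empty prefix-free message, computed from what it stores and what it received. The requester must recover $X_j$. The cost is the sum over links of $\ell_e$ times the expected message length. The saving of a request at $v$ is $r_jb_v(j)$ minus this cost.

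**(5) Savings.** As in [1], total savings are computed from the forecasts. In each slot, each active $\beta_j$ and each $v$ contribute $W_v(j)$ times the saving of one request, using the states at the start of the slot. Passes themselves earn nothing.

A *cut* of $\beta_j$ is a triple $c=(j,v,e)$, where $e$ is a link on the route from $v$ to $S_j$. Its weight is $w_c=W_v(j)\ell_e$. We write $P_c$ for the set of caches on that route on the requester's side of $e$, including $v$. For a set $P$ of caches, $Z_P$ denotes their joint state.

### B. Definitions

The *offline* algorithm obeys the same rules but knows the whole input in advance. Its optimal savings are denoted OPT. The competitive ratio of an online algorithm is the supremum of $\mathrm{OPT}/\mathbb E[\mathrm{ALG}]$ over inputs.

An algorithm *gives guarantees* if, after each pass of $\beta_j$, it declares a per-slot saving for $\beta_j$ that is no smaller than its previous declaration. It must deliver that saving in every remaining active slot, and it is credited with the declared amounts. This extends the non-preemptive rule of [1] to codes. An algorithm *with replacement* makes no declarations and is credited with its actual savings.

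An input is *two-slot* if every content has exactly one pass, in slot 1, and is active only in slot 2. An input is *covered* if every $v$ with $W_v(j)>0$ requests $\beta_j$ in its first pass.

**Example.** Join a source to a hub and the hub to $n-1$ leaves, using unit links. All caches and contents have size $D$. For each leaf $v$, let $X_v$ be seen by the hub and all other leaves. Forecast one request for it, at $v$.

Without coding only the hub is useful, and the savings are $D$. With coding, the hub stores $\bigoplus_u X_u$ and leaf $v$ stores $\bigoplus_{u\ne v}X_u$. The hub answers every request by sending its state, and the savings are $(n-1)D$.

## III. Algorithm

### A. CRC Algorithm

Our upper bounds with guarantees use the uncoded algorithm of [1], with traffic measured in bits times distance. We make two assumptions analogous to those in [1]:

$$w_c\in\{0\}\cup[1,\infty)\ \text{ for every cut},\qquad \sum_{c\text{ of }\beta_j}w_c\le F\ \text{ for every } j, \tag{1}$$

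$$r_j\le \frac{\min_i D_i}{\log\mu}\ \text{ for every } j,\qquad\text{where }\mu=2(TF+1). \tag{2}$$

Thus $F\ge1$ measures the demand range, and (2) says that contents are small.

Let $\lambda_i(\tau)$ be the fraction of cache $i$ reserved so far for slot $\tau$, and let $p_i(\tau)=\mu^{\lambda_i(\tau)}-1$ be its price. Let $g_{ij}$ be the total weight of the cuts $c$ of $\beta_j$ such that $i\in P_c$ and no cache in $P_c$ holds $\beta_j$.

> **Algorithm 1: CRC.** On a pass of $\beta_j$ in slot $t<e_j$, put $I=\{t+1,\dots,e_j\}$. The caches that see the pass decide one at a time, children before parents. Cache $i$ stores $\beta_j$ for all slots in $I$ if
> $$g_{ij}>0\quad\text{and}\quad |I|\,g_{ij}\ge\sum_{\tau\in I}p_i(\tau).$$

CRC never removes an active content, so it gives guarantees. All copies of $\beta_j$ expire together, so an acceptance increases the total savings by exactly $r_j|I|g_{ij}$.

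### B. Practical Issues

The quantity $g_{ij}$ is the demand that reaches $i$ unserved, multiplied by the distance to the next copy upstream. This is the product that [1] computes with its request headers. The algorithm needs no coding operations and no knowledge of the code it is compared with.

## IV. Performance Analysis

We first prove the lower bound, then bound the gain from coding, and finally analyze CRC. All information quantities are taken over the strings $X_j$, with the input and the coins fixed. Independence of these strings gives, for any random variable $Y$, any index set $J$, and any index set $C$ not containing $j$,

$$I(X_j;Y)\le I(X_j;Y\mid X_C),\qquad \sum_{j\in J}I(X_j;Y)\le H(Y\mid X_{J^c}). \tag{3}$$

The second inequality follows from the first and the chain rule.

**Lemma 1.** *In any slot, the savings on an active content $\beta_j$ are at most $\sum_{c\text{ of }\beta_j}w_c\,I(X_j;Z_{P_c})$.*

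*Proof.* For $c=(j,v,e)$, the message on $e$ and the states $Z_{P_c}$ determine $X_j$. The expected length of that message is therefore at least $H(X_j\mid Z_{P_c})=r_j-I(X_j;Z_{P_c})$. Multiply by $w_c$ and sum. ∎

The next lemma applies the acyclic-set bound of [10] to an intermediate state. It limits what a cache can eventually provide in terms of numbers that are fixed before the rest of the input is known.

**Lemma 2.** *In a two-slot input, number the contents in order of their passes. Let $Z$ be the state of a cache $h$ after the first $m$ passes, and let $J\subseteq[m]$. For $j\in J$ put*

$$J_{\ge j}=\{k\in J:k\ge j\},\qquad y_j=I\big(X_j;Z\mid X_{[m]\setminus J_{\ge j}}\big).$$

*Then $\sum_{j\in J}y_j\le D_h$. Moreover, let $P$ be a set of caches in which no cache other than $h$ ever sees a content of $J_{\ge j}$. Then the states at the start of slot 2 satisfy $I(X_j;Z_P)\le y_j$.*

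*Proof.* By the chain rule, $\sum_{j\in J}y_j=I(X_J;Z\mid X_{[m]\setminus J})\le D_h$.

For the second claim, the final state of $h$ is a function of $Z$ and $X_{>m}$. The other states in $P$ are functions of $X_{[m]\setminus J_{\ge j}}$ and $X_{>m}$. Hence

$$I(X_j;Z_P)\le I\big(X_j;\,Z,X_{[m]\setminus J_{\ge j}},X_{>m}\big)=y_j.$$

The equality holds because $X_{>m}$ is independent of $(Z,X_{[m]})$ and $X_j$ is independent of $X_{[m]\setminus J_{\ge j}}$. ∎

**Theorem 1.** *For every $n\ge3$ there is a two-level tree with one source, unit links and $n$ equal caches on which every randomized online algorithm that gives guarantees has ratio at least $(n-2)/4$. The inputs are two-slot and satisfy (1) with $F=2$.*

*Proof.* We describe the construction with parameters $K$ and $B$, since Section V uses it again. The source is joined to a hub $h$, which is joined to leaves $u_{t,b}$ for $t\in[K]$ and $b\in[B]$. Every cache has capacity $D$.

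Choose $\pi_1,\dots,\pi_K$ independently and uniformly from $[B]$. Slot 1 has $K$ phases. Phase $t$ consists of passes of contents $X_{t,1},\dots,X_{t,B}$, each of size $D$. Each is requested by

- the hub,
- all leaves $u_{t',b'}$ with $t'>t$, and
- the leaves $u_{t',\pi_{t'}}$ with $t'<t$.

The forecast for $X_{t,b}$ is a single request at $u_{t,b}$. The input through phase $t$ depends only on $\pi_1,\dots,\pi_{t-1}$.

*Offline savings.* The hub stores $\bigoplus_tX_{t,\pi_t}$. Leaf $u_{t,\pi_t}$ sees every phase except its own and stores $\bigoplus_{t'\ne t}X_{t',\pi_{t'}}$. These sums can be accumulated during the passes. Each of the $K$ contents $X_{t,\pi_t}$ is then delivered without the source link, so $\mathrm{OPT}\ge KD$.

*Online savings.* Leaf $u_{t,b}$ never sees $X_{t,b}$. By Lemma 1, the savings on this content are at most $I(X_{t,b};Z_h,Z_{u_{t,b}})$.

Apply Lemma 2 after the last pass, with $J=\{(t,b):b\ne\pi_t\}$. A leaf indexed by $J$ sees only phases earlier than its own, so the hypothesis holds. For every $\pi$ and all coins,

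$$\sum_{t}\sum_{b\ne\pi_t}(\text{savings on }X_{t,b})\le D. \tag{4}$$

Let $G_{t,b}$ be the guarantee for $X_{t,b}$. It is declared in phase $t$ and is therefore independent of $\pi_t$. Taking expectations in (4) gives

$$\Big(1-\frac1B\Big)\,\mathbb E\sum_{t,b}G_{t,b}\le D.$$

Set $B=2$ and $K=\lfloor(n-1)/2\rfloor$, adding an idle leaf if needed. For some fixed $\pi$, the expected online credit is at most $2D$. The ratio is thus at least $K/2\ge(n-2)/4$. ∎

**Remark 1.** Large contents are not needed. Replace each content by $D/r$ consecutive contents of size $r$, with the same requesters and forecast. The offline code works piece by piece. By independence, the information about the pieces sums to at most the information about the whole batch, so the online bound is unchanged. Hence (2) can be met.

The proof also uses only the online capacity of the hub. Enlarging all online caches by a factor $\alpha$ therefore weakens the bound by at most a factor $\alpha$. Both observations apply to the lower bounds of Section V as well.

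We now turn to upper bounds. For a slot $\tau$, define

$$L(\tau)=\max_x\ \sum_{\beta_j\text{ active}}\ \sum_{c\text{ of }\beta_j}w_c\min\Big\{r_j,\sum_{i\in P_c}x_{ij}\Big\}.$$

The maximum is over *feasible* $x$, meaning that $x\ge0$, that $\sum_jx_{ij}\le D_i$, and that $x_{ij}=0$ for $i\notin A_j(\tau)$. This is the relaxation used in [5], [6], restricted by the en-route rule. By Lemma 1, it bounds the savings of every scheme that stores different contents separately.

**Theorem 2.** *In every network and every slot $\tau$, the savings of any coded scheme are at most $\gamma L(\tau)$, where one may take*

*(a) $\gamma=\sum_iD_i/\min_iD_i$, which is $n$ for equal caches;*

*(b) $\gamma=sn+1$;*

*(c) $\gamma=s+1$, if the input is covered.*

*Proof.* Write $A_j=A_j(\tau)$.

(a) Let $V_j$ be the total weight of the cuts $c$ of $\beta_j$ for which $P_c$ meets $A_j$. Let $z_j=I(X_j;Z_1,\dots,Z_n)$. The states behind any other cut are independent of $X_j$, so Lemma 1 and (3) give

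$$\text{savings}\le\sum_{\beta_j\text{ active}}V_jz_j,\qquad z_j\le r_j,\qquad\sum_jz_j\le\sum_iD_i. \tag{5}$$

Set $x_{ij}=z_j/\gamma$ for $i\in A_j$. This is feasible and has value at least $\sum_jV_jz_j/\gamma$.

(b) and (c). A *demand* is a pair $(v,j)$ with $\beta_j$ active and $W_v(j)>0$. For (b), group the demands by requester and source. For (c), group them by source only. If there are $k$ groups, we show that the savings are at most $(k+1)L(\tau)$.

Fix a group $\Gamma$, and let $b_i$ be the length of the route from $i$ to its source. For $\theta\ge0$, let $P(v,\theta)$ be the set of caches $i$ on the route of $v$ with $b_i>\theta$. As in Lemma 1, one request of a demand $(v,j)\in\Gamma$ saves at most

$$\sigma=\int_0^\infty I(X_j;Z_{P(v,\theta)})\,d\theta .$$

*Step 1: one placement for each distance.* We claim that for each $\theta$ there is a feasible $x^\theta$ such that

$$\sum_{i\in P(v,\theta)}x^\theta_{ij}\ge I(X_j;Z_{P(v,\theta)})\qquad\text{for all }(v,j)\in\Gamma. \tag{6}$$

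In case (b), all demands of $\Gamma$ share one set $P=P(v,\theta)$. For any set $J$ of contents, (3) and the en-route rule give

$$\sum_{j\in J}I(X_j;Z_P)\le H(Z_P\mid X_{J^c})\le\sum_{i\in P\cap\bigcup_{j\in J}A_j}D_i.$$

This is Hall's condition for fractionally assigning an amount $I(X_j;Z_P)$ of each content $j$ to the caches in $P\cap A_j$. The max-flow min-cut theorem supplies $x^\theta$.

In case (c), let $U_i$ be the set of caches $i'$ strictly upstream of $i$ with $b_{i'}>\theta$. If $i\in P(v,\theta)$ for some $(v,j)\in\Gamma$, put

$$x^\theta_{ij}=I(X_j;Z_i\mid Z_{U_i},X_{<j}).$$

Otherwise put $x^\theta_{ij}=0$. Since the input is covered, the support lies in $A_j$. The chain rule over contents gives $\sum_jx^\theta_{ij}\le H(Z_i)\le D_i$. The chain rule down the route gives

$$\sum_{i\in P(v,\theta)}x^\theta_{ij}=I(X_j;Z_{P(v,\theta)}\mid X_{<j}),$$

and (3) yields (6).

In both cases $x^\theta$ can be chosen piecewise constant in $\theta$.

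*Step 2: averaging.* Define

$$x^\Gamma_{ij}=\frac1{b_i}\int_0^{b_i}x^\theta_{ij}\,d\theta,$$

with $x^\Gamma_{ij}=0$ if $b_i=0$. Each cache averages feasible allocations of its own space, so $x^\Gamma$ is feasible. So is $x=\frac1k\sum_\Gamma x^\Gamma$.

*Step 3: comparison for one request.* Fix $(v,j)\in\Gamma$ and let

$$f(\theta)=\frac1k\sum_{i\in P(v,\theta)}x^\Gamma_{ij}.$$

This is a non-increasing, right-continuous step function that eventually vanishes. Let $\theta_0$ be the least $\theta\ge0$ with $f(\theta)\le r_j$. Under $x$, one request contributes to the objective of $L(\tau)$ at least

$$\Lambda=\int_0^\infty\min\{r_j,f(\theta)\}\,d\theta=\theta_0r_j+\int_{\theta_0}^\infty f(\theta)\,d\theta.$$

Bound the integrand of $\sigma$ by $r_j$ below $\theta_0$ and by (6) above it. Then

$$\begin{aligned}
\sigma&\le\theta_0r_j+\sum_{i\in P(v,\theta_0)}\int_{\theta_0}^{b_i}x^\theta_{ij}\,d\theta
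\ \le\ \theta_0r_j+\sum_{i\in P(v,\theta_0)}b_i\,x^\Gamma_{ij}\\
&=\theta_0r_j+k\Big(\theta_0f(\theta_0)+\int_{\theta_0}^\infty f(\theta)\,d\theta\Big)
\ \le\ (k+1)\Lambda.
\end{aligned}$$

Multiply by $W_v(j)$ and sum over all demands. ∎

In the example of Section II, $L=D$ and the coded savings are $(n-1)D$. So (a) is nearly tight for equal caches, and (b) is nearly tight for one source.

For (c) we turn the private retrieval scheme of [13] into a cache placement. Braverman and He [14] used the related locally decodable codes to obtain network coding gaps in a different problem.

**Proposition 1.** *For all $s\ge1$ and $q\ge2$ there is a network with $s$ sources and a covered two-slot input with $\mathrm{OPT}\ge s(1-1/q)L(2)>0$.*

*Proof.* Let $X_1,\dots,X_s\in\mathbb F_2^{q-1}$ be the rows of a matrix $X$, and let $E_{j,a}$ denote the unit matrices. For $0\le a<q$ and $z\in\mathbb F_2^{s\times(q-1)}$, cache $(a,z)$ has capacity one bit and stores $\langle z,X\rangle$. The routes to $S_j$ are

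$$(0,z),\ (1,z+E_{j,1}),\ \dots,\ (q-1,z+E_{j,q-1}),\ S_j.$$

The last link has length 1 and the others have length 0. Every cache $(0,z)$ requests every content in slot 1 and has forecast 1 for it.

The bits on a route determine $X_j$, so $\mathrm{OPT}\ge s(q-1)N$, where $N=2^{s(q-1)}$. For each $j$ the routes partition the caches, so $L(2)$ is at most the total capacity $qN$. ∎

It remains to compare CRC with $\sum_\tau L(\tau)$. The next lemma is the price argument of [1], [2].

**Lemma 3.** *Under (1) and (2), CRC respects all capacities, and its final prices satisfy $\sum_{i,\tau}D_ip_i(\tau)\le2\log\mu\cdot\mathrm{ALG}$.*

*Proof.* Suppose $\beta_j$ does not fit at $i$ in some slot $\tau\in I$. Then $\lambda_i(\tau)>1-1/\log\mu$, so $p_i(\tau)>\mu/2-1=TF\ge|I|g_{ij}$. Hence CRC rejects it.

Now suppose it is accepted. Since $2^a-1\le a$ on $[0,1]$, each term $D_ip_i(\tau)$ with $\tau\in I$ grows by at most $r_j(p_i(\tau)+1)\log\mu$. By the acceptance rule and $g_{ij}\ge1$, the total growth is at most $2r_j|I|g_{ij}\log\mu$. This is $2\log\mu$ times the increase in savings. ∎

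**Lemma 4.** *Under (1) and (2), $\sum_\tau L(\tau)\le4H_T\log\mu\cdot\mathrm{ALG}$, where $H_T=\sum_{a=1}^T1/a$.*

*Proof.* Using the final prices, put

$$\bar p_i(\tau)=\sum_{\tau':\,|\tau'-\tau|<T}\frac{p_i(\tau')}{|\tau'-\tau|+1}.$$

The average of $p_i$ over any interval of at most $T$ slots containing $\tau$ is at most $\bar p_i(\tau)$.

Let $\beta_j$ be active in slot $\tau$ and let $i\in A_j(\tau)$. Write $g_{ij}(\tau)$ for the value of $g_{ij}$ at the start of that slot. If it is positive, then $i$ rejected $\beta_j$ on first seeing it, for an interval $I$ containing $\tau$. Since then $g_{ij}$ has not risen and prices have not fallen. Thus $g_{ij}(\tau)\le\bar p_i(\tau)$.

Take an optimal $x$ for $L(\tau)$. The cuts for which $P_c$ contains a CRC copy contribute at most CRC's savings $\mathrm{ALG}(\tau)$ in that slot. The other cuts contribute at most

$$\sum_{i,j}x_{ij}\,g_{ij}(\tau)\le\sum_iD_i\bar p_i(\tau).$$

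Finally, $\sum_\tau\bar p_i(\tau)\le(2H_T-1)\sum_\tau p_i(\tau)$. By Lemma 3,

$$\sum_\tau L(\tau)\le\big(1+2(2H_T-1)\log\mu\big)\mathrm{ALG}\le4H_T\log\mu\cdot\mathrm{ALG}.\qquad∎$$

By Theorem 2 and Lemma 4, CRC has ratio at most $4\gamma H_T\log\mu$ against every coded offline algorithm, including those that use replacement. This has two consequences.

**Corollary 1.** *Assume (1) and (2), with $F\ge2$. Over networks with $n\ge3$ equal caches, and also over single-source networks with arbitrary capacities, the optimal worst-case ratio for coded algorithms that give guarantees lies between*

$$\frac{n-2}{4}\qquad\text{and}\qquad4(n+1)H_T\log\mu.$$

*It is $\Theta(n)$ for fixed $T$ and $F$.*

The linear factor is due entirely to coding. On the small-content inputs of Theorem 1, Lemma 4 shows that CRC is within a factor $4\log6<11$ of the uncoded optimum.

**Corollary 2.** *Assume (1) and (2). On covered inputs, CRC has ratio at most $4(s+1)H_T\log\mu$ against every code. On covered two-slot inputs with one source and $F\ge2$, the optimal ratio for coded algorithms that give guarantees is $\Theta(\log F)$.*

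*Proof.* Only the lower bound remains, and we follow Proposition 1 of [1]. Take one cache of capacity $D$, at distance 1 from the source. Phase $a=0,\dots,\lfloor\log F\rfloor$ brings small contents of total size $D$, each with forecast $2^a$.

Write the expected guarantee of phase $a$ as $x_a2^aD$. Lemma 1 and (3) give $\sum_ax_a\le1$. If the input stops after phase $k$, the online algorithm earns at most a fraction $\sum_{a\le k}x_a2^{a-k}$ of OPT. These fractions sum to at most 2 over all $k$, so one of them is at most $2/(\lfloor\log F\rfloor+1)$. ∎

## V. Extension to Replacement

### A. Replacement with Many Sources

Without coding, replacement gives a constant ratio on two-slot inputs with equal content sizes [4]. With coding, the ratio stays linear.

For a two-slot input, the value $V_j$ from the proof of Theorem 2(a) is known at the pass of $\beta_j$. The upper bound uses the following uncoded rule.

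> **Algorithm 2.** Give each bit of $\beta_j$ the value $V_j$, breaking ties by order of arrival and position. Each cache $i$ keeps the $D_i$ most valuable bits that it has seen.

This rule may store part of a content. It stores whole contents when they have a common size that divides the capacities.

**Theorem 3.** *Over networks with $n\ge4$ equal caches and two-slot inputs, the optimal worst-case ratio for randomized coded algorithms with replacement lies between $(n-3)/6$ and $n$. The lower bound holds on a network with unit links, shortest-path routes, at most three caches per route, and $\Theta(n^2)$ sources.*

*Proof of the upper bound.* Let $\Phi(k)$ be the total value of the $k$ most valuable bits, or of all bits if there are fewer than $k$. By (5), $\mathrm{OPT}\le\Phi(nD)\le n\Phi(D)$. Algorithm 2 keeps each of the $D$ most valuable bits in every cache that saw it, and so saves at least $\Phi(D)$. ∎

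For the lower bound, the adversary needs about $n$ options in each of about $n$ phases. The tree of Theorem 1 spends a new leaf on every option. We instead split the work of a leaf between two caches, one that cancels earlier contents and one that cancels later contents. The second kind can be reused until it is chosen.

*Proof of the lower bound.* Let $K=\lfloor(n-1)/3\rfloor$.

*Network.* The caches are a hub $h$, middle caches $u_1,\dots,u_{2K}$, and edge caches $a_1,\dots,a_K$, all of capacity $D$. Any remaining caches are idle leaves of $h$. There is one non-caching relay, and there is a source $S_{t,b}$ for every $t\in[K]$ and $b\in[2K]$.

The hub is adjacent to all sources, all middle caches and the relay. Every edge cache is adjacent to all middle caches and the relay. Toward $S_{t,b}$, cache $a_t$ uses the route

$$a_t\to u_b\to h\to S_{t,b}.$$

The other edge caches reach $h$ through the relay, and middle caches go directly to $h$. All these routes are shortest paths.

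*Input.* Choose a uniformly random sequence $\pi_1,\dots,\pi_K$ of distinct elements of $[2K]$, and let $R_t=\{\pi_1,\dots,\pi_{t-1}\}$. In phase $t$, for each $b\notin R_t$ in increasing order, there is a pass of a content $X_{t,b}$ with size $D$ and source $S_{t,b}$. It is requested by

- the hub,
- the edge caches $a_{t'}$ with $t'>t$, and
- the middle caches $u_{b'}$ with $b'\in R_t$.

The requesting edge caches use the relay, so no other cache sees the content. Its forecast is a single request at $a_t$.

The construction has three properties:

1. Cache $a_t$ sees exactly the phases before $t$.
2. Cache $u_{\pi_k}$ sees exactly the phases after $k$, and a middle cache that is never chosen sees nothing.
3. The input through phase $k$ depends only on $\pi_1,\dots,\pi_{k-1}$.

*Offline savings.* Put $Y_t=X_{t,\pi_t}$ and store

$$Z_h=\bigoplus_{k=1}^KY_k,\qquad Z_{a_t}=\bigoplus_{k<t}Y_k,\qquad Z_{u_{\pi_t}}=\bigoplus_{k>t}Y_k.$$

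By properties 1 and 2, these states can be accumulated en route. To deliver $Y_t$, the hub sends its state, and $u_{\pi_t}$ and $a_t$ each add their own. The two lower links carry $D$ bits each and the source link carries nothing. Hence $\mathrm{OPT}\ge KD$.

*Online savings.* Fix the algorithm's coins. Neither $a_t$ nor $u_b$ sees $X_{t,b}$. By Lemma 1, the savings on this content are at most

$$\sigma_{t,b}=I(X_{t,b};Z_{a_t},Z_{u_b},Z_h).$$

For each $k\in[K]$, apply Lemma 2 to the state of the hub at the end of phase $k$, with

$$J^k=\{(t,b):t\le k,\ b\notin R_k\}.$$

This gives numbers $y^k_{t,b}\ge0$ whose sum over $J^k$ is at most $D$. By property 3, they are determined by $\pi_1,\dots,\pi_{k-1}$.

Let $(t,b)\in J^k$. Cache $a_t$ sees nothing from phase $t$ onward. Since $b\notin R_k$, cache $u_b$ sees nothing through phase $k$. So neither cache sees $X_{t,b}$ or any later content of $J^k$. Lemma 2 therefore gives

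$$\sigma_{t,b}\le y^k_{t,b}\qquad\text{for all }(t,b)\in J^k, \tag{7}$$

however the input continues after phase $k$.

We now group the contents by their second index. Those with $b\notin R_K$ all belong to $J^K$, so by (7) they save at most $D$ in total.

Every other content is $X_{t,\pi_k}$ for some $t\le k<K$, and it belongs to $J^k$. Given $\pi_1,\dots,\pi_{k-1}$, the index $\pi_k$ is uniform over the $2K-k+1$ indices outside $R_k$. Thus

$$\mathbb E\sum_{t\le k}\sigma_{t,\pi_k}\le\mathbb E\sum_{t\le k}y^k_{t,\pi_k}\le\frac{D}{2K-k+1}.$$

Adding the groups gives

$$\mathbb E[\mathrm{ALG}]\le D+\sum_{k=1}^{K-1}\frac D{2K-k+1}<2D.$$

This remains true after averaging over the coins. For some fixed $\pi$, the ratio is therefore at least $K/2\ge(n-3)/6$. ∎

The sources serve only to select routes. If forwarding may depend on the name of the content, they can be merged into one.

### B. Replacement with One Source

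**Proposition 2.** *For every $n\ge2$ there is a two-level tree with one source, unit links and $n$ equal caches on which every randomized coded algorithm with replacement has ratio at least $\lfloor\sqrt{n-1}\rfloor/2$ on two-slot inputs.*

*Proof.* Use the construction of Theorem 1 with $K=B=\lfloor\sqrt{n-1}\rfloor$, adding idle leaves as needed. Inequality (4) did not use guarantees, so the contents with $b\ne\pi_t$ save at most $D$ in total.

For $X_{t,\pi_t}$, apply Lemma 2 at the end of phase $t$, with $J$ consisting of the $B$ contents of that phase. No leaf $u_{t,b}$ sees any of them. The resulting bounds sum to at most $D$ and are independent of $\pi_t$, so $X_{t,\pi_t}$ saves at most $D/B$ in expectation.

Hence $\mathbb E[\mathrm{ALG}]\le D+KD/B=2D$, while $\mathrm{OPT}\ge KD$. ∎

## VI. Conclusion

Network coding raises the worst-case competitive ratio of en-route caching to at least a constant times the number of caches. For equal caches the linear order is exact in two settings: with replacement on two-slot inputs, and with guarantees for small contents of bounded lifetime and demand range. In both, an uncoded online algorithm attains the optimal order.

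With one source, the barrier comes from demand at nodes that a content has not yet reached. When there is no such demand, coding across contents gains at most a factor 2.

Three questions remain open. With guarantees, the bounds differ by $O(H_T\log\mu)$ when $T$ or $F$ grows. With replacement, one source and equal caches, the two-slot ratio lies between $\Omega(\sqrt n)$ and $n$. For covered inputs with many sources, Proposition 1 limits only algorithms that store contents separately, and online coding may do better.
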